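# Resource Allocation with Multi-Unit Demand Requests: The Approximation Threshold for One Resource Type and a Common Starting Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the routing of identical resources from a common starting location to demands with fixed times, locations, and durations. A demand pays its reward only if a requested number of resources serve it together, and travel times obey the triangle inequality. With single-unit requests, the problem is a minimum cost flow. We determine how far this tractability extends. For every fixed set of request sizes $b_1<\dots<b_L$, let $h=1+\sum_{j=2}^{L}(1-b_{j-1}/b_j)$. Approximating the maximum reward within any constant below $h$ is NP-hard, and every constant above $h$ is achievable in polynomial time. For sizes $1,\dots,Q$, the threshold is the harmonic number $H_Q$, and we also find the trade-off between reward and additional resources. For unrestricted sizes, we give a logarithmic approximation, and a lower bound that is a fixed power of the logarithm unless NP has randomized quasi-polynomial-time algorithms.

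## 1. Introduction

In this paper, we study resource allocation when a demand needs several units of a resource at once. In home health care, for instance, one aide can make a routine visit, but two may be needed to move a patient. In wildfire response, the number of crews needed to defend an asset depends on the asset. In both settings, a good schedule may repeatedly form teams, split them, and form new ones.

Baxter, Keskinocak, and Singh (2022) introduced the model $mRmD$, in which each demand requests one unit of each resource type in some subset. They showed that the one-type case, $1R1D$, is solvable in polynomial time, and three of their approximation algorithms use this result as a subroutine. They close by proposing the generalization to multi-unit requests.

We show exactly how much of the one-type result survives this generalization when the resources share a starting location and travel times obey the triangle inequality. For a set of request sizes $\mathcal Q=\{b_1<\dots<b_L\}$, put $b_0=0$, $Q=b_L$, and
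$$h=h(\mathcal Q)=\sum_{j=1}^{L}\frac{b_j-b_{j-1}}{b_j}.$$
Unless P = NP, the approximation threshold for every fixed $\mathcal Q$ is $h$. It is $3/2$ for sizes $\{1,2\}$ and $H_Q=1+\frac12+\dots+\frac1Q$ for sizes $\{1,\dots,Q\}$. Any two distinct sizes rule out an approximation scheme.

The lower bound is our main contribution. It says that, for large fleets and in the worst case, no efficient algorithm beats dividing the fleet into permanent teams of one size. It also applies to algorithms that may use additional resources.

Section 2 reviews related work, and Sections 3 and 4 define and formulate the problem. Section 5 contains the lower bound and Section 6 the matching algorithms. Section 7 treats unrestricted sizes, and Section 8 concludes.

## 2. Literature Review

The closest work is Baxter et al. (2022). They prove NP-hardness for two resource types, an inapproximability bound that grows with the number of types, and approximation and bicriteria guarantees. Their lower bounds all need more than one type. The problem $1R1D$ amounts to covering a maximum-weight subset of a partial order with a given number of chains; for flow methods for chain coverage, see Frank (1980) and Cáceres et al. (2025).

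With zero travel times, our problem is unsplittable flow on a path with uniform capacities. This has a polynomial-time approximation scheme for arbitrary sizes (Grandoni et al. 2022). Thus neither travel times nor multi-unit requests alone prevent near-optimal solutions. We show that together they rule out every constant factor unless P = NP.

With time windows in place of fixed times, the problem is cooperative orienteering, proposed by van der Merwe (2015). Roozbeh et al. (2016) give a heuristic and benchmarks with sizes $\{1,2,3\}$. Our lower bounds apply to that problem too. We know of no earlier approximation guarantee or inapproximability result for the fixed-time problem with travel times and multi-unit requests.

We borrow several tools. The reduction uses the multilayered label cover construction of Dinur et al. (2005) and the expander-walk technique of Ajtai et al. (1987). The analysis of our main algorithm is the familiar argument for the best single price in pricing problems (e.g., Guruswami et al. 2005), and the expression $h$ occurs in the competitive analysis of online booking by Ball and Queyranne (2009). Lemma 4 is a variant of a dominance inequality for discrete Pareto variables (Vincent 2025; see also Chen et al. 2025).

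## 3. Problem Description

There are $m$ identical resources at a location $s$ at time zero, and a set $D$ of demands. Demand $d$ has a location, a start time $\tau_d$, a duration $\Delta_d\ge1$, a reward $w_d\ge0$, and a *size* $q_d\ge1$. The travel times $f_{xy}\ge0$ satisfy the triangle inequality. All data are integers.

**Pre-processing:** Delete every demand with $f_{sd}>\tau_d$ or $q_d>m$. Write $i\prec j$ if $\tau_i+\Delta_i+f_{ij}\le\tau_j$. This is a strict partial order, and its chains are exactly the feasible schedules for one resource. We call them *routes*.

**Definition 1.** A solution of $1RqD$ is a multiset of at most $m$ routes. It earns $w_d$ for each demand $d$ that lies on at least $q_d$ of them. The maximum reward is $OPT$. The restriction to instances with all sizes in $\mathcal Q$ is $1RqD(\mathcal Q)$.

**Definition 2.** For $\alpha,\beta\ge1$, an $(\alpha,\beta)$-bicriteria algorithm runs in polynomial time and returns at most $\beta m$ routes that earn at least $OPT/\alpha$. When $\beta=1$, it is an $\alpha$-approximation algorithm.

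We write $[k]=\{1,\dots,k\}$. Note that $1\le h\le L$.

## 4. Integer Programming Formulation

Consider the acyclic network with source $s$, sink $s'$, arcs $(s,d)$ and $(d,s')$ for $d\in D$, and arcs $(i,j)$ for $i\prec j$. Let $x(d)$ be the amount of a flow $x$ that passes through $d$. Then $1RqD$ is the program
$$\max\ \sum_{d\in D}w_dy_d \tag{1}$$
subject to
$$x\text{ is an integral }s\text{–}s'\text{ flow of value at most }m, \tag{2}$$
$$x(d)\ge q_dy_d,\quad y_d\in\{0,1\}\qquad d\in D. \tag{3}$$
Let $OPT_{LP}$ be the value of its linear relaxation. We use the flow argument for $1R1D$ in the following form.

**Lemma 1.** *Given rationals $v_d\ge0$ and positive integers $u_d$ and $k$, one can find in polynomial time at most $k$ routes whose flow maximizes $\sum_dv_d\min\{x(d),u_d\}$ over all fractional flows of value at most $k$.*

*Proof.* Split each $d$ into two nodes. Join them by an arc of capacity $u_d$ and cost $-v_d$, and by an uncapacitated arc of cost zero. The resulting minimum cost flow problem has an integral optimum, which decomposes into polynomially many routes with multiplicities. ∎

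## 5. Complexity Results

Table 1 lists our lower bounds next to the algorithms of Sections 6 and 7.

**Table 1. Summary of Results for $1RqD$**

| Sizes | Achievable | Not achievable | Assumption |
|---|---|---|---|
| Fixed $\mathcal Q$ | $h+\epsilon$ | $h-\epsilon$ | P ≠ NP |
| $[Q]$, fixed $Q$, bicriteria | $\alpha\beta>H_Q$ with $\alpha>1$ | $\alpha\beta<H_Q$ | P ≠ NP |
| Unrestricted | $3+2\ln\lvert D\rvert$ | $O(1)$ | P ≠ NP |
| Unrestricted | $3+2\ln\lvert D\rvert$ | $O(\log^{1/13}\lvert D\rvert)$ | NP $\not\subseteq$ BPTIME$(2^{\mathrm{polylog}})$ |

**Theorem 1.** *Fix $\mathcal Q$, and fix $\epsilon>0$ with $1/\epsilon$ an integer. A deterministic polynomial-time reduction maps each 3SAT formula to an instance of $1RqD(\mathcal Q)$ and a number $W>0$ with the following properties.*

1. *If the formula is satisfiable, then $OPT\ge hW$.*
2. *Otherwise, for every $\beta\in[1,h]$, any multiset of at most $\beta m$ routes earns at most $(1+3\epsilon)\beta W$.*

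*The travel times are symmetric and all durations are one. If $\mathcal Q=[Q]$, all rewards are one.*

*Proof.* The reduction uses the gadget of Section 5.1 and is given in Appendix A. ∎

**Corollary 1.** *Unless P = NP, $1RqD(\mathcal Q)$ has no $(\alpha,\beta)$-bicriteria algorithm for any constants with $\alpha\beta<h(\mathcal Q)$, and $1RqD$ has no constant-factor approximation algorithm.*

*Proof.* Choose $\epsilon$ with $(1+3\epsilon)\alpha\beta<h$. The algorithm would distinguish the two cases of Theorem 1. The second claim follows because $H_Q$ is unbounded. ∎

### 5.1. A Gadget That Rewards Only Full Use

We construct a graph that pays $h$ per resource per round when fully used, but only about $1$ when lightly used.

Let $T$ be a positive integer, let $N=TL$, and let $M$ be a common multiple of the sizes in $\mathcal Q$. A *gadget* has $M$ *lanes* and $N$ layers, grouped into $T$ rounds of $L$ layers. The $j$th layer of each round partitions the lanes into groups of $b_j$. Each group is a node with size $b_j$ and reward $b_j-b_{j-1}$. Each lane contributes an arc from its node in one layer to its node in the next, so parallel arcs may occur.

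A family of paths earns the reward of a node if the number of paths through the node is at least its size. One path along each lane therefore earns $TMh$.

Define $\delta$ by $3Q^2N\delta=(180NQ^2)^{-N}$. It does not depend on $M$. A gadget is *sparse* if every set of $k\le\delta NM$ nodes spans at most $(1+1/N)k$ arcs. Sparse gadgets exist by a standard first-moment argument.

**Lemma 2.** *Give each layer $M$ slots, divided into groups of the prescribed size. Form the lanes by joining the slots of consecutive layers with independent uniformly random perfect matchings. The resulting gadget is sparse with probability at least $0.9$.*

*Proof.* Fix a set of $k\le\delta NM$ nodes, and let $a$ be the least integer greater than $(1+1/N)k$. The set has at most $Qk$ slots. Any $a$ specified slots are all matched forward into the set with probability at most $(Qk/M)^a$. Hence the set spans at least $a$ arcs with probability at most
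$$\binom{Qk}{a}\Big(\frac{Qk}{M}\Big)^a\le\Big(\frac{3Q^2k}{M}\Big)^{a}\le\Big(\frac{3Q^2k}{M}\Big)^{(1+1/N)k}.$$
There are at most $(3NM/k)^k$ such sets. The failure probability is thus at most
$$\sum_{k\ge1}\Big(9NQ^2\,(3Q^2N\delta)^{1/N}\Big)^k=\sum_{k\ge1}20^{-k}<0.1.\qquad∎$$

**Lemma 3.** *In a sparse gadget, any $F\le\delta M$ directed paths from the first layer to the last earn at most $(T+2L)F$.*

*Proof.* Let $x_v$ and $x_e$ count the paths through node $v$ and arc $e$. For an integer $\theta\ge0$, define
$$\Phi_i(\theta)=\sum_{v\text{ in layer }i}\min\{x_v,\theta\},\qquad \Psi_i(\theta)=\sum_{e\text{ from layer }i\text{ to }i+1}\min\{x_e,\theta\}.$$
Clearly $\Phi_i\le F$. Flow conservation and the subadditivity of $\min\{\cdot,\theta\}$ give $\Psi_i\ge\max\{\Phi_i,\Phi_{i+1}\}$.

For $k\ge1$, the set $\{v:x_v\ge k\}$ has at most $NF\le\delta NM$ nodes, and it contains both ends of every arc with $x_e\ge k$. Applying sparsity for $k=1,\dots,\theta$ and adding, we obtain
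$$\sum_{i<N}\Psi_i(\theta)\le\Big(1+\frac1N\Big)\sum_{i\le N}\Phi_i(\theta)\le\sum_{i\le N}\Phi_i(\theta)+F.$$
Subtracting $\sum_{i\ge2}\Phi_i(\theta)$ yields
$$\sum_{i<N}\big(\Phi_i(\theta)-\Phi_{i+1}(\theta)\big)^+\le\Phi_1(\theta)+F\le2F. \tag{4}$$

Consider a round with layers $i+1,\dots,i+L$. The reward earned in layer $i+j$ is at most $\Phi_{i+j}(b_j)-\Phi_{i+j}(b_{j-1})$. After regrouping, the reward of the round is at most
$$\Phi_{i+L}(b_L)+\sum_{j<L}\big(\Phi_{i+j}(b_j)-\Phi_{i+j+1}(b_j)\big).$$
Over the $T$ rounds, the first terms add up to at most $TF$. For each $j<L$, the remaining terms add up to at most $2F$, by (4) with $\theta=b_j$. ∎

**Remark 1.** The reduction connects many copies of one sparse gadget. A satisfying assignment lets the resources fill every copy they enter. Without one, almost every crossing that matters takes place in a lightly used copy. The main obstacle is the common starting location, which leaves the resources free to crowd into a small part of the instance. Appendix A shows that the paths that can profit from crowding reach only a negligible amount of reward.

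## 6. Approximation Algorithms

We now show that the bound of Corollary 1 cannot be raised.

> **Algorithm $\mathcal T$**
>
> 1. For each $j\in[L]$, find $k_j=\lfloor m/b_j\rfloor$ routes that cover the greatest total reward among the demands with $q_d\le b_j$ (Lemma 1 with $u_d=1$). Call this reward $\mathcal T_j$.
> 2. Choose $j$ maximizing $\mathcal T_j$, and send $b_j$ resources along each of its routes.

**Algorithm $\mathcal T$ Description:** The algorithm tries each request size as a team size. Teams never split, so each trial is an instance of $1R1D$.

**Theorem 2.** *For fixed $\mathcal Q$ and $\epsilon>0$, $1RqD(\mathcal Q)$ has an $(h+\epsilon)$-approximation algorithm.*

*Proof.* Suppose $m\ge Q$. Let $(x,y)$ be optimal for the linear relaxation, and let $\gamma=\min_jk_jb_j/m$. The flow $(k_j/m)x$ has value at most $k_j$. It sends at least $k_jq_dy_d/m$ through $d$, and this quantity is at most one when $q_d\le b_j$. By Lemma 1,
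$$\mathcal T_j\ge\gamma\sum_{d:\,q_d\le b_j}w_dy_d\frac{q_d}{b_j}.$$
Set $\lambda_j=1-b_j/b_{j+1}$ for $j<L$, and $\lambda_L=1$. Then $\sum_j\lambda_j=h$ and $\sum_{j\ge i}\lambda_j/b_j=1/b_i$. Therefore
$$h\max_j\mathcal T_j\ge\sum_j\lambda_j\mathcal T_j\ge\gamma\,OPT_{LP}. \tag{5}$$
Since $\gamma\ge1-Q/m$, the ratio is at most $h+\epsilon$ whenever $m\ge Q(h+\epsilon)/\epsilon$.

For bounded $m$, dynamic programming finds an optimal solution. Process the demands in order of start time, and record the last demand served by each resource. Each demand is either skipped or assigned to $q_d$ resources that can reach it. There are at most $(|D|+1)^m$ states per step. ∎

Next we allow additional resources. For $\mathcal Q=[Q]$, the boundary is the curve $\alpha\beta=H_Q$.

**Theorem 3.** *Fix $Q$, $\alpha>1$, and $\beta\ge1$ with $\alpha\beta>H_Q$. Then $1RqD([Q])$ has a deterministic $(\alpha,\beta)$-bicriteria algorithm.*

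*Proof.* We may assume $m\le Q|D|$, since otherwise every demand can be given its own resources. By the dynamic program above, we may also assume that $m$ exceeds any given constant. Choose a rational $c$ with $1/\alpha<c<\min\{1,\beta/H_Q\}$.

Apply Lemma 1 with $k=m$, $u_d=q_d$, and $v_d=w_d/q_d$. Let $t_d=\min\{x(d),q_d\}$ for the resulting routes. Then $\sum_dw_dt_d/q_d\ge OPT$.

Send $Y_i$ resources along route $i$, where the $Y_i\in\{0,\dots,Q\}$ are independent and $\Pr[Y_i\ge j]=c/j$ for $j\in[Q]$. If $\sum_iY_i>\beta m$, return the empty solution instead.

**Lemma 4.** *For $q\in[Q]$ and $0\le t\le q$, we have $\Pr[Y_1+\dots+Y_t\ge q]\ge ct/q$.*

*Proof.* The cases $t\le1$ are immediate. For $t\ge2$, distinguish $Y_t\ge q$, $1\le Y_t<q$, and $Y_t=0$. In the second case it suffices that the other variables sum to at least $q-1$. By induction on $t$, the probability is at least
$$\frac cq+\Big(c-\frac cq\Big)\frac{c(t-1)}{q-1}+(1-c)\frac{c(t-1)}q=\frac{ct}q.\qquad∎$$

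Fix $d$, and condition on the values $Y_i$ of $t_d$ routes through $d$. The total $\sum_iY_i$ then has mean at most $cH_Qm+Q^2$ and variance at most $Q^2m$. Since $cH_Q<\beta$, Chebyshev's inequality shows that, for large $m$, the total is at most $\beta m$ with probability at least $1/(c\alpha)$. By Lemma 4, demand $d$ is met with probability at least $t_d/(\alpha q_d)$. The expected reward is thus at least $OPT/\alpha$.

To derandomize, fix the $Y_i$ one at a time by conditional expectations. Whether $d$ is met depends only on two independent sums, one over the routes through $d$ and one over the other routes. Their distributions can be computed by convolution in polynomial time. ∎

## 7. Extension

We now let the sizes be an unrestricted part of the input.

**Theorem 4.** *$1RqD$ has a $(3+2\ln|D|)$-approximation algorithm. It has no $O(\log^{1/13}|D|)$-approximation algorithm unless every problem in NP has a bounded-error randomized algorithm with quasi-polynomial running time.*

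*Proof.* All demands with $q_d\le m/|D|$ can be met together, each by its own resources. The sizes of the other demands form a set $\mathcal Q\subseteq(m/|D|,m]$. Since $1-a/b\le\ln(b/a)$, we have $h(\mathcal Q)\le1+\ln|D|$. On these demands, Algorithm $\mathcal T$ satisfies (5) with $\gamma\ge1/2$. The better of the two solutions has ratio at most $1+2(1+\ln|D|)$.

The lower bound is proved in Appendix A.4. ∎

## 8. Conclusions

For one resource type, a common starting location, and any fixed set of request sizes, we showed that the approximation threshold is $h(\mathcal Q)$ unless P = NP. For sizes $1,\dots,Q$, the bicriteria boundary is $\alpha\beta=H_Q$. The lower bounds carry over to every model that contains this one, including the multi-unit version of $mRmD$ and cooperative orienteering. The algorithms carry over to several types when each demand requests only one type, since the instance then separates by type.

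Several questions remain open. For unrestricted sizes, the exponent of the logarithm lies between $1/13$ and $1$, and we have not optimized it. We do not know whether $\alpha\beta=h(\mathcal Q)$ is the bicriteria boundary for every $\mathcal Q$. Finally, our hard instances use general metrics, so better ratios may be possible on a line or in the plane.

## Appendix A. Proofs of the Lower Bounds

### A.1. Results Used

**Label cover.** An instance consists of permutations $\sigma_1,\dots,\sigma_g$ of $[n]$, an alphabet $\Sigma$, and maps $\pi_{u,c}:\Sigma\to\Sigma$ for $u\in[n]$ and $c\in[g]$. Its value is
$$\max_{\psi,\psi':[n]\to\Sigma}\ \Pr_{u,c}\big[\pi_{u,c}(\psi(u))=\psi'(\sigma_c(u))\big],$$
where $u$ and $c$ are uniform.

**Fact 1** (Arora et al. 1998, Feige 1998, Raz 1998). *For $0<\eta<1/2$, a 3SAT formula of size $\nu$ can be mapped in time $\nu^{O(\log(1/\eta))}$ to a label cover instance. The value is $1$ if the formula is satisfiable and at most $\eta$ otherwise. The numbers $g$ and $|\Sigma|$ depend only on $\eta$ and are at most $\eta^{-O(1)}$.*

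The usual form of this result is the $\ell$-fold repeated clause–variable game for 3SAT-5, with $\ell=O(\log(1/\eta))$. Its left and right degrees are $3^\ell$ and $5^\ell$. To obtain the form above, replace each vertex by as many copies as its degree, and join all copies of adjacent vertices. This preserves the value, as one sees by choosing a random copy of each vertex. The new bipartite graph is $15^\ell$-regular, so it decomposes into perfect matchings.

**Fact 2** (Margulis–Gabber–Galil graphs; Hoory et al. 2006, Section 8). *For every $k$, there are eight explicit permutations of $\mathbb Z_k^2$ whose average permutation matrix is symmetric and has norm at most $5\sqrt2/8$ on the vectors orthogonal to the constants.*

**Fact 3** (McDiarmid 1989). *Suppose a function of $k$ independent random variables changes by at most $a$ when any one of them changes. Then it exceeds its mean by $u$ or more with probability at most $\exp(-2u^2/(ka^2))$.*

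### A.2. A Layered Constraint System

A *system* has $S=BT$ *stages*, divided into $B$ *blocks* of $T$ consecutive stages. It also has a set $Z$ of *sites*, a set $A$ of *labels*, and $C$ *colors*. For each $t<S$ and color $c$, it specifies a permutation $\phi_{t,c}$ of $Z$. For each $t<S$, site $z$, color $c$, and label $a$, it specifies a nonempty set $\mathrm{next}_t(z,c,a)\subseteq A$.

A *walk* consists of a site $z_1$ and colors $c_1,\dots,c_{S-1}$. It visits the sites $z_{t+1}=\phi_{t,c_t}(z_t)$.

Suppose we are given a list $\Lambda_t(z)\subseteq A$ for every stage and site. A block is *lucky* for a walk if it contains stages $t<t'$ for which there are labels $a_t,\dots,a_{t'}$ with
$$a_t\in\Lambda_t(z_t),\qquad a_{t'}\in\Lambda_{t'}(z_{t'}),\qquad a_{i+1}\in\mathrm{next}_i(z_i,c_i,a_i)\quad(t\le i<t').$$

**Lemma 5.** *Let $T\ge2$ be even, $K\ge1$, $0<p<1$, and $\mu=\log(TK/p)$. For every $B$ and every 3SAT formula of size $\nu$, one can construct a system with the following properties.*

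1. *If the formula is satisfiable, there are maps $a_t:Z\to A$ with $a_{t+1}(\phi_{t,c}(z))\in\mathrm{next}_t(z,c,a_t(z))$ for all $t<S$, $z$, and $c$.*
2. *If it is unsatisfiable and the lists satisfy $\sum_z|\Lambda_t(z)|\le K|Z|$ for every $t$, then any $k$ given blocks are all lucky for at most a fraction $p^k$ of the walks.*

*The numbers $C=2^{O(\mu)}$ and $|A|=2^{O(T\mu)}$ depend only on $T$, $K$, and $p$. Moreover, $|Z|\le\nu^{O(T\mu)}$, and the construction takes time polynomial in $B\nu^{T\mu}$.*

*Proof.* Put $K'=6TK/p$, and apply Fact 1 with $\eta=p/(6T^2K'^2)$. Let $Z=[n]^T$ and $A=\Sigma^T$. Since $T$ is even, $|Z|$ is a square, so Fact 2 supplies eight permutations of $Z$. Let $r$ be the least integer with $(5\sqrt2/8)^r\le p/3$. A color is a pair consisting of an index $c\in[g]$ and a sequence of $2r$ of these permutations. There are two kinds of step.

- The step from the $j$th stage of a block to its $(j+1)$st replaces the $j$th coordinate $u$ of the site by $\sigma_c(u)$. The only next label is obtained by applying $\pi_{u,c}$ to the $j$th coordinate of the label.
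- The step from one block to the next applies the $2r$ permutations to the site. Every label is a next label.

Suppose $\psi,\psi'$ attain value one. At the $j$th stage of a block, label the coordinates before $j$ by $\psi'$ and the others by $\psi$. This proves property 1.

For property 2, first consider one block with a uniformly random first site. The site at every stage is then uniform. By Markov's inequality, the walk encounters a list longer than $K'$ in this block with probability at most $TK/K'=p/6$.

Fix positions $j<j'$ in the block. Condition on all coordinates of the first site except the $j$th, which we call $u$. Condition also on all colors except that of the step leaving position $j$, whose index we call $c$. The pair $(u,c)$ remains uniform. The list at position $j$ is now a function of $u$, and the list at position $j'$ is a function of $\sigma_c(u)$.

Define $\psi$ and $\psi'$ by choosing a random member of each of these lists and taking its $j$th coordinate, with an arbitrary value for an empty list. Within the block, the $j$th coordinate of a label changes only in the step leaving position $j$. So if $j,j'$ witness luck and both lists have size at most $K'$, the constraint $(u,c)$ is satisfied with probability at least $K'^{-2}$. Since the value is at most $\eta$, such pairs $(u,c)$ have probability at most $K'^2\eta$. In total, the block is lucky with probability at most $p/6+T^2K'^2\eta=p/3$.

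We now combine the blocks. Let $X_i(z,z')$ be the probability that a walk entering block $i$ at $z$ reaches $z'$ at the last stage of the block and, if block $i$ is one of the $k$ given blocks, finds it lucky. Each $X_i$ is nonnegative and entrywise at most a doubly stochastic matrix, so $\|X_i\|_2\le1$.

Let $\mathbf u$ be the constant unit vector, let $J=\mathbf u\mathbf u^\top$, and let $E$ be the $r$th power of the matrix in Fact 2. Then $E\mathbf u=\mathbf u$, $\|E\|_2=1$, and $\|E-J\|_2\le p/3$. The probability that all given blocks are lucky is
$$\mathbf u^\top X_1E^2X_2\cdots E^2X_B\mathbf u=\mathbf u^\top(EX_1E)\cdots(EX_BE)\mathbf u.$$
Every factor on the right has norm at most one. For a given block, write
$$EX_iE=JX_iJ+JX_i(E-J)+(E-J)X_iE.$$
The first term has norm $\mathbf u^\top X_i\mathbf u\le p/3$, and each of the others has norm at most $p/3$. Hence $k$ of the factors have norm at most $p$. ∎

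### A.3. Proof of Theorem 1

**Parameters.** Let $T=2L/\epsilon$, and take $N$ and $\delta$ as in Section 5.1. Put
$$P=Q^N,\qquad K=L/\delta,\qquad p=(4P^T)^{-T}.$$
These determine $A$ and $C$ in Lemma 5. Let $B$ be the least multiple of $T$ with
$$2^{1-B}|A|LPQ\le\epsilon, \tag{6}$$
and construct the system with $S=BT$ stages. Let $M$ be the least common multiple of the sizes in $\mathcal Q$, multiplied by $S^2C^{2S+1}$. Fix a sparse gadget with $M$ lanes, and set
$$m=M|Z|,\qquad W=mST.$$

**Coloring the lanes.** Say that lane $i'$ *follows* lane $i$ if the gadget has a directed path from the first node of $i$ to the last node of $i'$. Each node lies on at most $Q$ lanes. Hence each lane follows at most $P$ lanes and is followed by at most $P$ lanes.

A *thread* is a sequence of lanes $(i_1,\dots,i_{S-1})$ in which each lane follows the previous one. There are at most $MP^S$ threads, and at most $P^S$ of them have a given lane in a given position.

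Given maps $\kappa_t:[M]\to[C]$ for $t<S$, the *word* of a thread is $(\kappa_1(i_1),\dots,\kappa_{S-1}(i_{S-1}))$. We require that
$$\text{each word belongs to at most }2MP^S/C^{S-1}\text{ threads.} \tag{7}$$
Choose all values $\kappa_t(i)$ independently and uniformly. The expected number of threads with a fixed word is at most half the bound in (7), and changing one value changes this number by at most $P^S$. By Fact 3, the word violates (7) with probability at most $\exp(-2M/(SC^{2S}))\le e^{-2SC}$. There are fewer than $C^S$ words, so (7) holds with probability at least $0.9$. Fix maps that satisfy it.

The gadget and these maps are finite objects that depend only on $\mathcal Q$ and $\epsilon$. They can therefore be built into a deterministic reduction.

**The graph.** Create a copy $G(t,z,a)$ of the gadget for every stage $t$, site $z$, and label $a$. Add a node $s$ with arcs to all first-layer nodes of the stage-1 copies.

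For each copy $G(t,z,a)$ with $t<S$ and each lane $i$, let $c=\kappa_t(i)$. For each $a'\in\mathrm{next}_t(z,c,a)$, add an arc from the last node of lane $i$ in $G(t,z,a)$ to the first node of lane $i$ in $G(t+1,\phi_{t,c}(z),a')$. We call this arc a *link on lane $i$*.

Delete the nodes that cannot be reached from $s$. The graph has layers $0,\dots,SN$, and every arc advances by one layer. A *full path* is a directed path from $s$ to the last layer. Every directed path extends to a full path.

**The instance.** Each node $v\ne s$ becomes a demand with its gadget size and reward. Let $\ell(v)$ be its layer, and let $\mathrm{dist}$ denote distance in the underlying undirected graph. Set
$$f_{uv}=SN\cdot\mathrm{dist}(u,v),\qquad\tau_v=(SN+1)\,\ell(v),\qquad\Delta_v=1.$$
The travel times form a symmetric metric, and $f_{sv}\le\tau_v$.

Let $k=\ell(v)-\ell(u)$. Then $u\prec v$ if and only if $k\ge1$ and $\mathrm{dist}(u,v)\le k+(k-1)/(SN)$. Since $k\le SN$, the second condition says that $\mathrm{dist}(u,v)\le k$, which holds exactly when there is a directed path from $u$ to $v$. Thus the routes are exactly the sets of demands contained in a full path. Extending a route never lowers the reward, so we may work with full paths. For fixed $\mathcal Q$ and $\epsilon$, the construction takes polynomial time.

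**Satisfiable formulas.** Take the maps $a_t$ from Lemma 5. For each site $z_1$ and lane $i$, route one resource along lane $i$ through the copies $G(t,z_t,a_t(z_t))$, where $z_{t+1}=\phi_{t,\kappa_t(i)}(z_t)$. The required links exist by property 1. This uses $m$ resources.

For fixed $i$ and $t$, the map $z_1\mapsto z_t$ is a bijection. Hence every lane of every copy $G(t,z,a_t(z))$ carries one resource. The reward is $S|Z|\cdot TMh=hW$.

**Unsatisfiable formulas.** Consider at most $\beta m$ full paths, where $1\le\beta\le h\le L$. Each crosses exactly one copy per stage. Call a copy *heavy* if more than $\delta M$ of the paths cross it, and *light* otherwise. Define
$$\Lambda_t(z)=\{a:G(t,z,a)\text{ is heavy}\}.$$
Then $\sum_z|\Lambda_t(z)|\le\beta m/(\delta M)\le K|Z|$, so property 2 of Lemma 5 applies.

The lanes of the links on a full path form a thread. The *skeleton* of the path is this thread together with the path's first site. A skeleton determines a walk, whose colors are the word of the thread, and the path visits the sites of that walk.

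Call a walk *exceptional* if it has at least $B/T$ lucky blocks, and use the same term for its skeletons and paths. By property 2 and a union bound over sets of blocks, at most a fraction $2^Bp^{B/T}$ of the $|Z|C^{S-1}$ walks are exceptional. By (7), the number of exceptional skeletons is at most
$$2M|Z|\,P^{BT}\,2^B\,p^{B/T}=2^{1-B}m. \tag{8}$$

Every demand that is met belongs to at least one of the following three classes.

*Demands in light copies.* By Lemma 3, a light copy crossed by $F$ paths yields at most $(T+2L)F=(1+\epsilon)TF$. There are at most $\beta mS$ crossings in all, so this class contributes at most $(1+\epsilon)\beta W$.

*Demands on exceptional paths.* Fix a skeleton and a stage. The site is determined, which leaves $|A|$ possible copies. Within each, the skeleton determines the first or the last node of the crossing, which leaves at most $NP$ nodes that can be visited. Each has reward at most $Q$. By (8) and (6), this class contributes at most
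$$2^{1-B}m\cdot S|A|NPQ=2^{1-B}|A|LPQ\cdot W\le\epsilon W.$$
This bound holds however many resources use exceptional paths.

*Demands in heavy copies that lie on no exceptional path.* Charge $w_d/q_d$ to each of $q_d$ paths through such a demand $d$. One crossing of a copy is charged at most $T\sum_j(b_j-b_{j-1})/b_j=Th$. If a path crosses two heavy copies in one block, that block is lucky for its walk. A path that is not exceptional therefore crosses at most $(B/T)T+B=2B$ heavy copies. This class contributes at most
$$\beta m\cdot2B\cdot Th=\frac{2h}{T}\,\beta W\le\epsilon\beta W.$$

The total reward is at most $(1+3\epsilon)\beta W$. ∎

### A.4. Proof of the Lower Bound in Theorem 4

Given a formula of size $\nu$, apply the construction of Appendix A.3 with $L=\lceil\log_2\nu\rceil$, $\mathcal Q=\{1,2,4,\dots,2^{L-1}\}$, and $\epsilon=1/3$. Then $h=(L+1)/2$.

The gadget and the maps $\kappa_t$ no longer have constant size, so we sample them. With probability at least $0.8$, the gadget is sparse and (7) holds. In that event, $OPT\ge(L+1)W/2$ for a satisfiable formula and $OPT\le2W$ for an unsatisfiable one.

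It remains to bound the size. We have $T=O(L)$ and $N=O(L^2)$, so $\log P$ and $\log K$ are $O(L^3)$, and $\mu=O(L^5)$. Lemma 5 gives $\log C=O(L^5)$, $\log|A|=O(L^6)$, and $\log|Z|=O(L^7)$. Hence $B=O(L^6)$, $S=O(L^7)$, and $\log M=O(L^{12})$.

The instance is thus built in time $2^{O(L^{12})}$, which is quasi-polynomial in $\nu$. On it, a ratio of $O(\log^{1/13}|D|)$ is $O(L^{12/13})$, which is less than $(L+1)/4$ for large $\nu$. An algorithm with that ratio would decide satisfiability with probability at least $0.8$. ∎
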